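# Self-Certifying Logs: Complete Control Variate Diagnostics for Bandit Feedback Behind Hidden Monotone Pipelines

Claude

*Autonomous unpublished manuscript*

We show that logged bandit feedback can certify its own propensities, even when served actions may depend on variables that were never logged. Our main result needs two conditions: (1) the logging model multiplies its scores by independent noise and logs one bit of that noise; (2) downstream processing is monotone and homogeneous in the scores, as filtering, overriding and dropping are. A control variate built from inverse *squared* propensities then has mean one if and only if the propensities are accurate given the hidden variables. For bounded rewards, it yields confidence intervals that hold under every such pipeline, need no sensitivity parameter, and shrink at rate $n^{-1/2}$ when nothing is wrong. We prove matching lower bounds for policies that give no action probability above one half. For filters, we also characterize the mixtures of logging policies that can be certified without added noise.

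Additional Key Words and Phrases: offline policy evaluation, data quality, unobserved confounding

## 1 INTRODUCTION

Inverse propensity scoring (IPS) estimates the reward of a new policy from the logs of an old one. It presumes that each logged propensity is the probability with which the action was really served. In a production system, however, the model's output passes through guardrails, business rules and fallbacks. These stages can change the probabilities, and they often consult information that never reaches the log.

London and Joachims [11] proposed checking a log by testing whether its importance weights average to one. They proved that this detects insufficient support, and the filtering of a fixed set of actions. They also observed that a faulty log can pass, and they asked for diagnostics that cover more issues and more settings. Jeunen and London [6] later showed that unobserved confounding can escape these tests entirely. Thus, passing the test does not establish what a practitioner wants to know, namely that the offline estimate can be trusted.

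We therefore look for diagnostics that are *complete*, in the sense that only accurate logs pass in expectation. No such diagnostic exists for a single, fixed logging policy. Our finding is that a little known variation in the logging policy suffices, provided that it is independent of the hidden variables and that downstream stages do not amplify it. An accurate log then attains the largest possible value of a certain statistic, and every error lowers that value. Errors in different hidden states cannot cancel, and the shortfall bounds the bias of a companion reward estimator.

## 2 PRELIMINARIES

Each of $n$ i.i.d. requests has a logged *context* $x\in\mathcal X$ and an unlogged *hidden state* $u$, with an arbitrary joint distribution. The action set $\mathcal A$ has $K\ge2$ elements. Action $a$ earns reward $r(x,u,a)\in[0,1]$, where $u$ also absorbs any reward noise. We want the expected reward of serving the choices of a target policy,
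$$R(\pi)\triangleq\mathbb E\sum_a\pi(a\mid x)\,r(x,u,a).$$

The logging model emits a vector $s$ of positive *scores*, which is independent of $u$ given $x$. The *nominal propensities* are $p_a\triangleq s_a/\sum_b s_b$. The rest of the system is a *pipeline* $F=F_{x,u}$, which maps $s$ to a nonzero, nonnegative vector. The served action is drawn from the *true propensities*, $q\triangleq F(s)/\|F(s)\|_1$.

The dataset is $S\triangleq(x_i,a_i,p_i,r_i)_{i=1}^n$, where $p_i$ is the nominal propensity of the served action. The output of $F$ may have an extra coordinate that stands for dropping the record. Dropped records count toward $n$ and receive weight zero.

We call the log *clean* if $q=p$ almost surely. This is accuracy given $(x,u)$, so it makes IPS unbiased for every target policy.

A pipeline is *monotone* if it has two properties:

1. **Order preservation**: If $s\le s'$ coordinatewise, then $F(s)\le F(s')$.
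2. **Homogeneity**: $F(cs)=cF(s)$ for all $c>0$.

Its dependence on $(x,u)$ is unrestricted and unknown. The class contains the following stages and their compositions.

- *Filters*, $F(s)_a=w_as_a$. These describe resampling until an action is accepted, unlogged score boosts, and stale scores. A filter is *hard* if $w\in\{0,1\}^{\mathcal A}$. The failure mode analyzed in [11] is a hard filter whose blocked set is either empty or one fixed set.
- *Overrides and drops*, $F(s)_b=\sum_as_aT_{ab}$, for a stochastic matrix $T$.
- *Floors and caps*, such as $F(s)_a=\max\{s_a,c\|s\|_1\}$.

The class does not cover stages that can amplify a change in score, such as top-$k$ truncation, best-of-two selection or a finite retry limit. Appendix B shows that some restriction of this kind is necessary.

## 3 CONTROL VARIATES

The usual control variate [11, 16] is $CV(\pi,S)\triangleq\frac1n\sum_i\pi(a_i\mid x_i)/p_i$. Its mean is linear in $q$, so errors of opposite sign cancel. We would rather measure $(q_a/p_a-1)^2$, but each hidden state is seen only once.

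The missing quadratic term can be recovered from a slope. Under a filter, $\partial q_a/\partial\ln s_a=q_a-q_a^2$, and under a monotone pipeline the slope can only be smaller. To observe this slope, fix a full-support *base policy* $\bar p$ and a level $\gamma\in(0,1]$, and let
$$s_a=\bar p(a\mid x)\,\xi_a,\qquad \xi_a\ \text{i.i.d. uniform on }\{1,1+\gamma\},\text{ independent of }(x,u).\tag{1}$$
No nominal propensity moves by more than a factor $1+\gamma$. The log stores one more bit, which determines the weight
$$\omega_i\triangleq\frac{z_i}{p_i^2},\qquad z_i\triangleq\begin{cases}2(1+\gamma)/\gamma&\text{if }\xi_{a_i}=1+\gamma,\\-2/\gamma&\text{if }\xi_{a_i}=1.\end{cases}$$
The *inverse-square* control variate and reward estimator are
$$CV_2(\pi,S)\triangleq\frac1n\sum_{i=1}^n\pi(a_i\mid x_i)\,\omega_i,\qquad \hat R_2(\pi,S)\triangleq\frac1n\sum_{i=1}^nr_i\,\pi(a_i\mid x_i)\,\omega_i.$$
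Neither one requires access to the logging policy or the pipeline.

The closest earlier diagnostics are those of [11] and of Li et al. [10], both of which can miss confounding [6]. Jakimov et al. [5] correct propensities for business rules that are known. Sensitivity analysis handles unknown confounding, but takes a bound on its strength as input [3, 7, 13, 15]. Multiple environments can refute unconfoundedness [8], and a randomized trial can bound confounding strength from below [2]. Certification calls for a bound from above.

Several ingredients are classical. The noise in (1) is an instrument, but general instrumental variable bounds [1] remain wide when the instrument is weak. The logistic instrument model of Tchetgen Tchetgen [17], which corresponds to our filters, identifies a subgroup effect. We additionally use the fact that the size of the perturbation is known. That hidden heterogeneity flattens a logistic response is described by Neuhaus et al. [14], and order-preserving homogeneous maps are the subject of [9]. To our knowledge, these ideas have not previously been combined into a complete diagnostic or a certificate for offline evaluation.

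## 4 SUMMARY OF THEORETICAL CONTRIBUTIONS

Our main result is Proposition 2. Under the noise (1), for every monotone pipeline and every target policy, the deficit $D(\pi)\triangleq1-\mathbb E[CV_2(\pi,S)]$ satisfies
$$D(\pi)\ \ge\ \frac1{1+\gamma}\,\mathbb E\sum_a\pi(a\mid x)\Big(\frac{q_a}{p_a}-1\Big)^2\qquad\text{and}\qquad0\ \le\ R(\pi)-\mathbb E[\hat R_2(\pi,S)]\ \le\ D(\pi).$$
For the uniform target, the deficit vanishes exactly when the log is clean. This has three consequences under the same assumptions.

- *Evaluation* (Proposition 3). If $\bar p$ is bounded away from zero, there is an interval that covers $R(\pi)$ under every monotone pipeline. On clean logs, its length is of order $\gamma^{-1}(n^{-1}\mathbb E\sum_a\pi^2/\bar p^3)^{1/2}$ for large $n$. If $\bar p\le1/2$, no valid interval improves this order for worst-case rewards.
- *Detection* (Proposition 4). If $\bar p$ and the context distribution are known, an average total variation error of $\epsilon$ can be detected from $O(N/(\gamma^2\epsilon^4))$ records. Here $N\le K^2$ is a truncated $1/3$-quasinorm of $\bar p$. For every $\bar p\le1/2$, this is optimal up to constants, including a constant in the truncation level.
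- *Multi-step logs* (Proposition 5). The certificate extends to rankings and trajectories with arbitrary hidden memory, provided that fresh noise is used at each step and affects the future only through the served action.

We then consider logs that mix several policies and contain no added noise. Against filters, a complete diagnostic exists if and only if no nontrivial filter has the same acceptance rate under all of the policies (Proposition 6). In particular, epsilon-greedy logging that is randomized between two exploration rates can be certified against all hard filters. This uses the original log format, and its overhead relative to IPS does not depend on $K$ (Proposition 7). The appendices give the formal statements, followed by the proofs.

## 5 A WORKED EXAMPLE

We illustrate the method with an exact calculation, and report no experiments. Take two actions and $\bar p=(1/2,1/2)$. A hidden fair coin selects the user's favorite action, which earns reward one while the other earns zero. An unlogged rule doubles the favorite's score. The target always picks the first action, so $R(\pi)=1/2$.

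Without noise, each action is served half of the time. Every ordinary control variate has mean one, yet the IPS estimate has mean $2/3$.

Now add noise with $\gamma=1$. The ordinary control variate has mean about $1.006$, while IPS has mean about $0.671$. In contrast, $\mathbb E[CV_2]=71/80$ and $\mathbb E[\hat R_2]=53/120$. Proposition 2 thus flags the log and places the true value between $0.441$ and $0.555$.

## 6 CONCLUSIONS AND FUTURE WORK

When downstream processing is monotone and the scores carry known, independent noise, the accuracy of logged propensities can be verified from the log itself. Monotonicity remains an assumption, but it is a qualitative one that requires no knowledge of which rules fire or what they read. Verification against all filters is provably expensive for rarely chosen actions. It would be useful to find other classes of issues for which it is cheap, as it is for hard filters under epsilon-greedy logging. We also leave open the narrowest valid interval for logs that are not clean.

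## A FINITE SAMPLES AND CERTIFICATES

Fix a target $\pi$ and a class of pipelines. A *certificate* is a pair $(X,Y)$ of statistics of one record such that
$$\mathbb E[X]\le R(\pi)\le1-\mathbb E[Y]$$
under every pipeline in the class, with both equalities holding on clean logs. The sum $X+Y$ is then a control variate. Any bounded certificate gives a finite-sample interval (proof in Appendix D.1).

**Proposition 1.** *Let $(X,Y)$ be a certificate with $|X|,|Y|\le B$. Let $n\ge2$, $\delta\in(0,1)$ and $\Lambda\triangleq\ln(4/\delta)$. Write $\bar X$ and $\hat V_X$ for the sample mean and unbiased sample variance, and set $\Delta_X\triangleq\sqrt{2\hat V_X\Lambda/n}+5B\Lambda/(n-1)$; likewise for $Y$. Under every pipeline in the class,*
$$I\triangleq[\,\bar X-\Delta_X,\ 1-\bar Y+\Delta_Y\,]$$
*contains $R(\pi)$ with probability at least $1-\delta$. With $W\triangleq\mathbb E(|X|+|Y|)^2$, its length satisfies*
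$$\mathbb E|I|\le\big(1-\mathbb E[X+Y]\big)+3\sqrt{W\Lambda/n}+10B\Lambda/(n-1).$$

The first term vanishes on clean logs. The target must be chosen independently of the data, although a finite family of targets can be handled by a union bound.

## B CERTIFYING MONOTONE PIPELINES

Throughout this appendix, the scores follow (1). Let $\pi_{\mathrm U}$ be the uniform policy, and define the mean squared relative error of the propensities,
$$\mathrm{Err}(\pi)\triangleq\mathbb E\sum_a\pi(a\mid x)(q_a/p_a-1)^2,$$
where the expectation is over $(x,u,\xi)$. The following is proved in Appendix D.2.

**Proposition 2.** *For every monotone pipeline and every target $\pi$, the deficit $D(\pi)=1-\mathbb E[CV_2(\pi,S)]$ has these properties.*

- ***Completeness**: $D(\pi)\ge\mathrm{Err}(\pi)/(1+\gamma)$, and $D(\pi)=0$ if and only if $\mathrm{Err}(\pi)=0$. In particular, $D(\pi_{\mathrm U})=0$ if and only if the log is clean.*
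- ***Certification**: $0\le R(\pi)-\mathbb E[\hat R_2(\pi,S)]\le D(\pi)$. Hence, $X_i=r_i\pi(a_i\mid x_i)\omega_i$ and $Y_i=(1-r_i)\pi(a_i\mid x_i)\omega_i$ form a certificate.*
- ***Second-order bias**: If the pipeline is a filter, then $D(\pi)\le\mathrm{Err}(\pi)$.*

For filters, the deficit therefore determines $\mathrm{Err}(\pi)$ up to a factor $1+\gamma$, although $q$ is never observed. The bias of $\hat R_2$ is then quadratic in the propensity error, whereas that of IPS can be linear.

Completeness cannot hold for all pipelines. Let $\mathcal A=\{0,1\}$, and let a hidden fair coin decide whether the system serves the larger or the smaller of two draws from $p$. Action 1 has true propensity $1-(1-p_1)^2$ or $p_1^2$, and these average to $p_1$ for every score vector. With constant rewards, the log is distributed exactly like a clean one, whatever noise is used.

### B.1 The Price of a Certificate

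Let $V(\pi)\triangleq\gamma^{-2}\,\mathbb E\sum_a\pi(a\mid x)^2/\bar p(a\mid x)^3$. Compared with the second moment of the IPS weights, each term carries an extra factor $(\gamma\bar p)^{-2}$. This factor is unavoidable (proof in Appendix D.3).

**Proposition 3.** *Assume $\kappa\triangleq\inf_{x,a}\bar p(a\mid x)>0$.*

- ***Upper bound**: The interval given by Propositions 1 and 2 has coverage $1-\delta$ under every monotone pipeline. On every clean log,*
$$\mathbb E|I|\le15\sqrt{\frac{V(\pi)\ln(4/\delta)}n}+\frac{80\ln(4/\delta)}{\gamma\kappa^2(n-1)}.$$
- ***Lower bound**: Suppose $\bar p\le1/2$, and $n$ is large enough that $\pi/(\gamma^2\bar p^3)\le8\sqrt{nV(\pi)}$ everywhere. Consider any interval with coverage at least $0.9$ under all filters, even one that sees the entire score vectors. On the clean log with fair-coin rewards, its expected length is at least $\frac1{150}\sqrt{V(\pi)/n}$.*

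### B.2 An Optimal Diagnostic

We next ask which target policy gives the most sensitive test. We measure the severity of an issue by the average total variation error, $\mathrm{TV}\triangleq\mathbb E\sum_a(p_a-q_a)_+$.

Let $P\triangleq\bar p(a\mid x)$ for a random context and $a\sim\bar p(\cdot\mid x)$. For $\epsilon\in(0,1)$, define
$$t_\epsilon\triangleq\sup\{t:\Pr\{P<t\}\le\epsilon\},\qquad N(\epsilon)\triangleq\big(\mathbb E[P^{-2/3}\mathbb 1\{P\ge t_\epsilon\}]\big)^3.$$
Then $N(\epsilon)\le(\mathbb E\sum_a\bar p(a\mid x)^{1/3})^3\le K^2$, with equality throughout for the uniform policy. This quantity plays the role of the truncated $2/3$-quasinorm in the identity test of Valiant and Valiant [19], whose truncation and weighting ideas we adapt.

**Diagnostic 1.** *Given $\epsilon\in(0,1)$, let $A\triangleq N(\epsilon/8)^{1/3}$, $\tau\triangleq\max\{t_{\epsilon/8},(\epsilon/(8A))^{3/2}\}$ and $\beta(x,a)\triangleq\bar p(a\mid x)^{5/3}\mathbb 1\{\bar p(a\mid x)\ge\tau\}$. Flag the log if*
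$$\frac1n\sum_{i=1}^n\beta(x_i,a_i)\,\omega_i<\mathbb E\sum_a\beta(x,a)-\frac{\epsilon^2}{64A}.$$

This is $CV_2$ for an unnormalized target proportional to $\bar p^{5/3}$. Unlike the uniform target, it requires knowing $\bar p$ and the context distribution. We bound its false positive rate (FPR) and false negative rate (FNR) in Appendix D.4.

**Proposition 4.** *There is a universal constant $c>0$ for which the following hold.*

- ***FPR**: Diagnostic 1 flags a clean log with probability at most $\exp(-c\gamma^2\epsilon^4n/N(\epsilon/8))$.*
- ***FNR**: Under any monotone pipeline with $\mathrm{TV}\ge\epsilon$, the probability that it does not flag the log obeys the same bound.*
- ***Lower bound**: Suppose $\bar p\le1/2$, $\epsilon<1/216$ and $\delta<1/4$. Any test with FPR and FNR at most $\delta$ against all filters with $\mathrm{TV}\ge\epsilon$, even one that sees the entire score vectors, needs*
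$$n\ge c\,\frac{N(216\epsilon)}{\gamma^2\epsilon^4}\ln\frac1{4\delta}.$$

### B.3 Rankings and Trajectories

Now let each record consist of $H$ steps. At step $t$, a state $v_t$ contains the observed history $x_t$ and all hidden variables. The model emits scores $\bar p(a\mid x_t)\xi_{t,a}$, with fresh noise as in (1), and a monotone pipeline $F_{v_t}$ serves $a_t$. The next state is drawn from an arbitrary kernel given $(v_t,a_t)$, so the noise affects the future only through the served action. The reward $r\in[0,1]$ is a function of the states and actions, and $R(\pi)$ is its mean when $a_t\sim\pi(\cdot\mid x_t)$.

The action set may depend on $x_t$. The model thus includes rankings that are filled slot by slot, under rules such as "no artist twice in a row."

Multiplying the signed weights across steps does not preserve the one-sided bound, so we add the corrections instead:
$$\Omega\triangleq\Big(\prod_{t=1}^H\frac{\pi(a_t\mid x_t)}{p_t}\Big)\Big(1+\sum_{t=1}^H\Big(\frac{z_t}{p_t}-1\Big)\Big).$$

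**Proposition 5.** *In this model, assume $\bar p\ge\kappa>0$. Then $(r\Omega,(1-r)\Omega)$ is a certificate. Moreover, $\mathbb E[\Omega]=1$ if and only if, along almost every trajectory of $\pi$, each action taken has $q_a=p_a$ for every value of the noise. Finally, $|\Omega|$ is at most $5H/(\gamma\kappa)$ times the ordinary importance weight of the trajectory.*

The ordinary weight can be exponential in $H$, but the additional factor is only linear. The proof is in Appendix D.5.

## C CERTIFYING FILTERS WITHOUT ADDED NOISE

Many logs already mix several policies, for instance because they come from an A/B test. Suppose that request $i$ uses the full-support policy $p^{(j_i)}$ as its score vector. The index $j_i$ equals $j\in\{1,\dots,J\}$ with probability $\lambda_j>0$, independently of $(x,u)$. In this appendix the pipeline is a filter $w=w(x,u)$. Let
$$Z_j\triangleq\sum_ap^{(j)}(a\mid x)\,w_a,\qquad\bar\pi\triangleq\sum_j\lambda_jp^{(j)}.$$
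We call a nonconstant filter *ancillary at $x$* if $Z_1=\dots=Z_J$. Such filters are the only obstacle to certification (proof in Appendix D.6).

**Proposition 6.** *Under any filter,*
$$\mathbb E[CV(\bar\pi,S)]=1+\mathbb E\sum_{j<k}\lambda_j\lambda_k\frac{(Z_j-Z_k)^2}{Z_jZ_k}.\tag{2}$$
*Let $\mathcal W$ be either the class of all filters or the class of hard filters. Exactly one of the following holds.*

1. *For almost every $x$, no member of $\mathcal W$ is ancillary. Then, within $\mathcal W$, $\mathbb E[CV(\bar\pi,S)]=1$ if and only if the log is clean. If also $\mathcal X$ is finite, the policies are known and $j_i$ is logged, then every target has a bounded certificate for $\mathcal W$.*
2. *With positive probability over $x$, some member of $\mathcal W$ is ancillary. Then there are a clean log and a log filtered from $\mathcal W$ that have identical distributions, but different values of $R(\pi)$ for some $\pi$.*

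When $J=1$, every nonconstant filter is ancillary, so a single policy always falls in the second case. That case is a form of coarsening at random [4].

### C.1 Two Exploration Rates

Suppose that policy $j\in\{1,2\}$ explores uniformly with probability $\alpha_j$ and otherwise picks a common greedy action $g(x)$. Assume $0<\alpha_1<\alpha_2\le1/2$ and $\lambda_1=\lambda_2=1/2$. The four possible propensities are distinct, so $p_i$ reveals both $j_i$ and whether $a_i=g(x_i)$. Define
$$(c_1,c_2)\triangleq\frac{(-2\alpha_1,\,2\alpha_2)}{\alpha_2-\alpha_1},\qquad C\triangleq\frac{2(\alpha_1+\alpha_2)}{\alpha_2-\alpha_1},$$
$$X_i\triangleq\frac{c_{j_i}\,r_i\,\pi(a_i\mid x_i)-(-1)^{j_i}\,C\,\mathbb 1\{a_i=g(x_i)\}}{p_i}.$$
Define $Y_i$ in the same way, with $1-r_i$ in place of $r_i$.

**Proposition 7.** *The pair $(X,Y)$ is a certificate for all hard filters, and $|X_i|,|Y_i|\le C(\pi(a_i\mid x_i)/p_i+2)$. If $\mathcal B=\mathcal B(x,u)\subsetneq\mathcal A$ is the blocked set, then $1-\mathbb E[X+Y]\ge\mathbb E[\pi(\mathcal B\mid x)]$.*

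*Take $\pi=\pi_{\mathrm U}$, and flag the log if $\bar X+\bar Y<1-\epsilon/2$. The FPR of this test, and its FNR whenever $\mathbb E|\mathcal B|/K\ge\epsilon$, are at most $\exp(-(\alpha_2-\alpha_1)^2\epsilon^2n/800)$.*

For example, $\alpha_2=2\alpha_1$ gives $C=6$ for any number of actions. The proof is in Appendix D.7.

## D DEFERRED PROOFS

### D.1 Proof of Proposition 1

We use Theorem 4 of [12]. For i.i.d. variables in $[0,1]$ with sample mean $\bar Z$ and unbiased sample variance $\hat V$, with probability at least $1-\delta'$,
$$\mathbb E[Z]-\bar Z\le\sqrt{2\hat V\ln(2/\delta')/n}+\frac{7\ln(2/\delta')}{3(n-1)}.$$
Apply this to $(B-X)/(2B)$ and $(B-Y)/(2B)$ with $\delta'=\delta/2$. With probability at least $1-\delta$, both $\bar X-\Delta_X\le\mathbb E[X]$ and $\bar Y-\Delta_Y\le\mathbb E[Y]$. Coverage follows from the definition of a certificate.

For the length, $|I|\le|1-\bar X-\bar Y|+\Delta_X+\Delta_Y$. The first term has mean at most $1-\mathbb E[X+Y]+\sqrt{W/n}$. By Jensen's inequality,
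$$\mathbb E\Big[\sqrt{\hat V_X}+\sqrt{\hat V_Y}\Big]\le\sqrt{\mathbb EX^2}+\sqrt{\mathbb EY^2}\le\sqrt{2W}.$$
Adding the terms and using $\Lambda\ge1$ gives the claim.

### D.2 Proof of Proposition 2

The argument rests on a scalar inequality. Let $h(t)\triangleq(1+\gamma)t/(1+\gamma t)$, which multiplies the odds of $t$ by $1+\gamma$. Let $\varphi(t)\triangleq t\ln t-t+1$, with $\varphi(0)=1$.

**Lemma 1.** *Let $p\in(0,1]$, $p'=h(p)$, $q\in[0,1]$ and $0\le q'\le h(q)$. Put $\ell=q/p$, $\ell'=q'/p'$ and*
$$m\triangleq\frac1\gamma\Big(\frac{(1+\gamma)q'}{p'^2}-\frac q{p^2}\Big).$$
*Then:*

- *(a) $1-m\ge(\ell'-1)^2$ and $1-m\ge(\ell-1)^2/(1+\gamma q)$;*
- *(b) if $q'=h(q)$, then $1-m=(\ell-1)(\ell'-1)$;*
- *(c) $1-m\ge\max\{\varphi(\ell),\varphi(\ell')\}$.*

*Proof.* Since $(1+\gamma)/p'=1/p+\gamma$, we have $m=\ell'+(\ell'-\ell)/(\gamma p)$. Let
$$\ell^*\triangleq\frac{h(q)}{p'}=\frac{\ell(1+\gamma p)}{1+\gamma q}\ \ge\ \ell'.$$
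Clearing the denominator gives $\ell^*-\ell=\gamma p\ell(1-\ell^*)$, or equivalently $\ell-1=(1+\gamma q)(\ell^*-1)$. Substituting into the expression for $m$,
$$1-m=(\ell-1)(\ell^*-1)+\Big(1+\frac1{\gamma p}\Big)(\ell^*-\ell').\tag{3}$$
This proves (b). The first term of (3) equals $(\ell-1)^2/(1+\gamma q)$ and is at least $(\ell^*-1)^2$. The second term is at least $2(\ell^*-\ell')\ge0$, because $\gamma p\le1$. Part (a) now follows from
$$(\ell'-1)^2-(\ell^*-1)^2=(\ell^*-\ell')(2-\ell'-\ell^*)\le2(\ell^*-\ell').$$

For (c), the inequality $\ln t\le t-1$ gives $\varphi(\ell')\le(\ell'-1)^2$. If $\ell\ge1$, then $\varphi(\ell)\le(\ell-1)^2/2$, since $\varphi''\le1$ on $[1,\infty)$, and we have $1+\gamma q\le2$. If $\ell<1$, we use $\ln t\le2(t-1)/(t+1)$ on $(0,1]$, which holds because the left side minus the right side is increasing and vanishes at one. It gives $\varphi(\ell)\le(1-\ell)^2/(1+\ell)$, and we have $\gamma q\le\ell$. In each case, (a) finishes the proof. □

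Fix $(x,u)$, an action $a$, and the noise of all other actions. Let $s$ and $s'$ be the scores when $\xi_a=1$ and $\xi_a=1+\gamma$. Let $p,q$ and $p',q'$ be the corresponding propensities of $a$. Then $p'=h(p)$.

Since $s\le s'\le(1+\gamma)s$, a monotone pipeline satisfies $F(s')_a\le(1+\gamma)F(s)_a$, and $F(s')_b\ge F(s)_b$ for every other coordinate $b$. Hence
$$q'\le\frac{(1+\gamma)F(s)_a}{(1+\gamma)F(s)_a+\sum_{b\ne a}F(s)_b}=h(q),$$
with equality for filters. Lemma 1 therefore applies. Define
$$M_a\triangleq\mathbb E[\mathbb 1\{a_i=a\}\,\omega_i\mid x,u],\qquad e_a\triangleq\mathbb E_\xi(q_a/p_a-1)^2.$$
By the definition of $z_i$, $M_a$ is the average of $m$ over the noise of the other actions. Likewise, $e_a$ is the average of $\frac12((\ell-1)^2+(\ell'-1)^2)$. Lemma 1(a) gives
$$1-M_a\ge e_a/(1+\gamma)\ge0.\tag{4}$$
If $e_a=0$, then $\ell=\ell'=1$ always, so $M_a=1$. For filters, Lemma 1(b) and the inequality $yy'\le(y^2+y'^2)/2$ give $1-M_a\le e_a$. All three claims now follow from $r\in[0,1]$ and the identities
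$$D(\pi)=\mathbb E\sum_a\pi(a\mid x)(1-M_a),\qquad R(\pi)-\mathbb E[\hat R_2]=\mathbb E\sum_a\pi(a\mid x)\,r(x,u,a)(1-M_a).$$

### D.3 Proof of Proposition 3

Write $\bar p_a=\bar p(a\mid x)$. Under (1), $\bar p_a/2\le p_a\le2\bar p_a$, and $p_a\ge\bar p_a$ when $\xi_a=1+\gamma$. Checking both values of $z_i$ shows that, when $a_i=a$,
$$|z_i|/p_i\le4/(\gamma\bar p_a),\qquad|\omega_i|\le8/(\gamma\bar p_a^2).\tag{5}$$
Similarly, $z_i^2/p_i^3$ is at most $16/(\gamma^2\bar p_a^3)$ when $\xi_a=1+\gamma$, and at most $32/(\gamma^2\bar p_a^3)$ otherwise. On a clean log we therefore have $W\le24V(\pi)$, and we may take $B=8/(\gamma\kappa^2)$. Proposition 1 gives the upper bound.

Both of our lower bounds use the following family of filters.

**Lemma 2.** *Fix $x$. Let $\nu$ be a product distribution on $\sigma\in\{\pm1\}^{\mathcal A}$, and let $w_a=w_a(\sigma_a)\in[1/2,2]$ satisfy $\mathbb E_\nu[w_a]=1$. Draw the hidden state $\sigma$ with probability $\nu(\sigma)\langle\bar p,w\rangle$, and apply the filter $w$. Given $\xi$, the pair $(a,\sigma)$ has probability $p_aw_a\nu(\sigma)f(w)$, where $f(w)\triangleq\langle\bar p,w\rangle/\langle p,w\rangle$. Moreover, $f_a(t)\triangleq\mathbb E_\nu[f\mid\sigma_a=t]$ satisfies*
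$$|f_a(1)-f_a(-1)|\le2\gamma\bar p_a\,|w_a(1)-w_a(-1)|.$$

*Proof.* The hidden state probabilities sum to one because $\mathbb E_\nu[w_a]=1$. Multiplying them by $q_a=p_aw_a/\langle p,w\rangle$ gives the first claim. Next,
$$\frac{\partial f}{\partial w_a}=\frac{\bar p_a}{\langle p,w\rangle}\Big(1-\frac{\xi_a\sum_b\bar p_bw_b}{\sum_b\xi_b\bar p_bw_b}\Big).$$
The last fraction lies in $[1/(1+\gamma),1+\gamma]$, and $\langle p,w\rangle\ge1/2$. The derivative is thus at most $2\gamma\bar p_a$ in absolute value. Since $\nu$ is a product distribution, the second claim follows. □

We also use three standard facts [18]. First, $\mathrm{KL}\le\chi^2$. Second, total variation distance is at most $\sqrt{\mathrm{KL}/2}$. Third, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Note that $\chi^2$ is the variance of the likelihood ratio, so it is at most the ratio's mean squared distance from any constant.

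Write $V=V(\pi)$, and set
$$\eta_a\triangleq\frac{\pi(a\mid x)}{16\gamma^2\bar p_a^3\sqrt{nV}}\le\frac12.$$
Apply Lemma 2 with $\mathbb E_\nu[\sigma_a]=\eta_a$ and $w_a=1/(1+\eta_a\sigma_a)$, and give action $a$ the reward $(1+\sigma_a)/2$.

Given $(x,\xi)$, the observation $(a,\sigma_a=t)$ has probability $p_af_a(t)/2$. On the clean log with fair-coin rewards, it has probability $p_a/2$. Since $|w_a(1)-w_a(-1)|\le8\eta_a/3$, the likelihood ratio $f_a(t)$ is within $16\gamma\bar p_a\eta_a/3$ of the constant $\mathbb E_\nu[f]$. Using $p_a\le2\bar p_a$, the KL divergence per record is at most
$$64\gamma^2\,\mathbb E\sum_a\bar p_a^3\eta_a^2=\frac1{4n}.$$
The two datasets are therefore within total variation distance $\sqrt{1/8}<0.36$.

In the filtered model, $\sigma_a$ has conditional mean $\sum_b\bar p_b\,\mathbb E_\nu[w_b\sigma_a]=(1-\bar p_a)\eta_a\ge\eta_a/2$. Its value of $R(\pi)$ thus exceeds the clean value, $1/2$, by at least
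$$\frac14\,\mathbb E\sum_a\pi(a\mid x)\eta_a=\frac1{64}\sqrt{V/n}.$$
On the clean log, a valid interval contains both values with probability at least $1-0.1-0.1-0.36=0.44$. Finally, $0.44/64>1/150$.

### D.4 Proof of Proposition 4

*Upper bounds.* Let $T_i\triangleq\beta(x_i,a_i)\omega_i$ and $D\triangleq\mathbb E\sum_a\beta(x,a)(1-M_a)$, so that $\mathbb E[T_i]=\mathbb E\sum_a\beta(x,a)-D$. Write $\ell_a=q_a/p_a$, and let $\sum'$ range over the actions with $\bar p_a\ge\tau$. By the definition of $A$ and by (4),
$$\mathbb E\sum\nolimits'\bar p_a^{1/3}\le A,\qquad\mathbb E\sum\nolimits'\bar p_a^{5/3}(\ell_a-1)^2\le2D.\tag{6}$$

We have $\Pr\{P<t_{\epsilon/8}\}\le\epsilon/8$. If $\tau>t_{\epsilon/8}$, then also $\Pr\{t_{\epsilon/8}\le P<\tau\}\le\tau^{2/3}A=\epsilon/8$. Since $p_a\le2\bar p_a$, the actions with $\bar p_a<\tau$ contribute at most $\epsilon/2$ to $\mathrm{TV}$. So if $\mathrm{TV}\ge\epsilon$, Cauchy–Schwarz and (6) give
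$$\epsilon/2\le2\,\mathbb E\sum\nolimits'\bar p_a|\ell_a-1|\le2\sqrt{2AD}.$$
That is, $D\ge D_0\triangleq\epsilon^2/(32A)$. On a clean log, $D=0$. In both cases, the diagnostic errs only if the average of the $T_i$ deviates from its mean, in a specified direction, by at least $\bar D/2$, where $\bar D\triangleq\max\{D,D_0\}$.

Let $G\triangleq A/(\gamma^2D_0)$. We have $\tau\le1$, because $A\ge7/8$, and $\tau^{-4/3}\le64A^2/\epsilon^2=2A/D_0$. By (5), $|T_i|\le8\tau^{-1/3}/\gamma\le16G$. Further, $q_a=p_a\ell_a\le2\bar p_a(2+(\ell_a-1)^2)$, so (5) and (6) yield
$$\mathbb E[T_i^2]\le\frac{64}{\gamma^2}\,\mathbb E\sum\nolimits'\bar p_a^{-2/3}q_a\le\frac{256}{\gamma^2}\big(A+\tau^{-4/3}D\big)\le768\,G\bar D.$$
By Bernstein's inequality, the error probability is at most
$$\exp\Big(-\frac{n\bar D^2/4}{(1536+32/3)\,G\bar D}\Big)\le\exp\Big(-\frac{nD_0}{6188\,G}\Big)\le\exp\Big(-\frac{\gamma^2\epsilon^4n}{10^7A^3}\Big).$$

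*Lower bound.* Let $\epsilon'\triangleq216\epsilon<1$. By continuity, we can choose $\lambda>0$ so that $\eta_a\triangleq\min\{1,(\lambda/\bar p_a)^{2/3}\}$ satisfies $\mathbb E\sum_a\bar p_a\eta_a=\epsilon'$. Then $\Pr\{P<\lambda\}\le\epsilon'$, so $\lambda\le t_{\epsilon'}$, and hence $\epsilon'\ge\lambda^{2/3}N(\epsilon')^{1/3}$. Since $\bar p_a^2\eta_a^3\le\lambda^2$,
$$\mathbb E\sum_a\bar p_a^3\eta_a^4\le\lambda^2\epsilon'\le\epsilon'^4/N(\epsilon').\tag{7}$$

Apply Lemma 2 with uniform $\nu$, $w_a=1+\eta_a\sigma_a/2$, and zero rewards. Relative to the clean log, the likelihood ratio of action $a$ is
$$\mathbb E_\nu[w_af]=\mathbb E_\nu[f]+\frac{\eta_a}4\big(f_a(1)-f_a(-1)\big),$$
which is within $\gamma\bar p_a\eta_a^2/2$ of a constant. By (7), the KL divergence per record is at most $\gamma^2\epsilon'^4/(2N(\epsilon'))$. A test with both error rates at most $\delta$ therefore needs $n\ge2N(\epsilon')\ln(1/(4\delta))/(\gamma^2\epsilon'^4)$.

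It remains to check that this filter has $\mathrm{TV}\ge\epsilon$. Since $\bar p_a\le1/2$, we have $p_a\le2/3$, so $\sum_{b\ne a}p_bw_b\ge1/6$. Also, $\langle p,w\rangle\le3/2$. Flipping $\sigma_a$ thus changes $q_a$ by at least
$$\frac{p_a\eta_a\sum_{b\ne a}p_bw_b}{(3/2)^2}\ge\frac{\bar p_a\eta_a}{27}.$$
It follows that $\mathbb E_\nu|q_a-p_a|\ge\bar p_a\eta_a/54$. The distribution of the hidden state is pointwise at least $\nu/2$, so
$$\mathrm{TV}=\tfrac12\,\mathbb E\sum_a|q_a-p_a|\ge\epsilon'/216=\epsilon.$$

### D.5 Proof of Proposition 5

For a fixed path of states and actions, let $L_t\triangleq\mathbb E_\xi[q_{a_t}/p_{a_t}]$ and $M_t\triangleq\mathbb E_\xi[z_tq_{a_t}/p_{a_t}^2]$, both evaluated in state $v_t$. Expand $\Omega$ as a sum of products over steps. The transition kernels do not involve the noise, so each step's noise can be integrated out separately. For every bounded function $\psi$ of the path, this gives
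$$\mathbb E[\psi\,\Omega]=\mathbb E_\pi[\psi\,\Gamma],\qquad\Gamma\triangleq\prod_tL_t+\sum_t(M_t-L_t)\prod_{t'\ne t}L_{t'},$$
where $\mathbb E_\pi$ is over trajectories of $\pi$.

We claim that $\Gamma\le1$. If some $L_t=0$, then $M_t=0$ as well, and $\Gamma=0$. Otherwise, Lemma 1(c) and Jensen's inequality give
$$1-M_t\ge\mathbb E_\xi\,\varphi(q_{a_t}/p_{a_t})\ge\varphi(L_t),\tag{8}$$
which rearranges to $M_t/L_t-1\le-\ln L_t$. With $L\triangleq\prod_tL_t$,
$$\Gamma=L\Big(1+\sum_t(M_t/L_t-1)\Big)\le L(1-\ln L)=1-\varphi(L)\le1.$$
If the propensities along the path are accurate, then $L_t=M_t=1$ and $\Gamma=1$. Taking $\psi=r$ and $\psi=1-r$ proves the certificate property.

Conversely, $\Gamma=1$ forces equality throughout (8) for every $t$. By strict convexity, $q_{a_t}/p_{a_t}=L_t$ for every value of the noise. Lemma 1(a) then gives $\varphi(L_t)\ge(L_t-1)^2$. Since $L_t>0$, this says $\ln L_t\ge L_t-1$, so $L_t=1$. Taking $\psi=1$ proves the second claim.

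Finally, by (5), the second factor of $\Omega$ is at most $H-1+4H/(\gamma\kappa)\le5H/(\gamma\kappa)$ in absolute value.

### D.6 Proof of Proposition 6

For any real numbers $c_j$ that sum to one, expanding the product gives
$$\Big(\sum_jc_jZ_j\Big)\Big(\sum_j\frac{c_j}{Z_j}\Big)=1+\sum_{j<k}c_jc_k\frac{(Z_j-Z_k)^2}{Z_jZ_k}.\tag{9}$$
Given $(x,u)$ and $j_i=j$, the weight $\bar\pi(a_i\mid x_i)/p_i$ has mean $\sum_k\lambda_kZ_k/Z_j$. Averaging over $j$ and applying (9) with $c=\lambda$ proves (2). Let $Q\ge0$ denote the sum inside the expectation in (2).

*Case 1.* Here $Q=0$ exactly when $w$ is constant, which proves completeness. Now let $\mathcal X$ be finite, and discard contexts of probability zero. We will find coefficients $c_{aj}=c_{aj}(x)$ with $\sum_jc_{aj}=1$, and a constant $C_0\ge0$, such that
$$M_a\triangleq w_a\sum_jc_{aj}/Z_j\le1+C_0Q\qquad\text{for all }a,\ x\text{ and }w\in\mathcal W.\tag{10}$$

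For hard filters, take $c_{aj}=\lambda_j$. The constant filter has $M_a=1$. There are finitely many other pairs $(x,w)$, each with $Q>0$, so some $C_0$ works.

For the class of all filters, no nonconstant vector is orthogonal to all of the differences $p^{(j)}-p^{(1)}$. Otherwise, adding a constant to it would produce an ancillary filter. The differences therefore span the vectors that sum to zero, so the point mass at $a$ is an affine combination $\sum_jc_{aj}p^{(j)}$. Then $w_a=\sum_jc_{aj}Z_j$, and (9) gives (10) with $C_0=\max_{x,a,j}(c_{aj}/\lambda_j)^2$.

In either case, let
$$X_i\triangleq\frac{r_i\,\pi(a_i\mid x_i)\,c_{a_ij_i}}{\lambda_{j_i}\,p_i}-C_0\Big(\frac{\bar\pi(a_i\mid x_i)}{p_i}-1\Big).$$
Its mean given $(x,u)$ is $\sum_a\pi(a\mid x)r(x,u,a)M_a-C_0Q$. By (10), this is at most $\sum_a\pi(a\mid x)r(x,u,a)$, with equality for constant $w$. Replacing $r_i$ by $1-r_i$ defines $Y_i$ and completes the certificate.

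*Case 2.* In each context that has an ancillary filter, choose one and scale it into $[0,1]^{\mathcal A}$. The choice can be made measurably, by enumeration for hard filters and by Gaussian elimination otherwise. Let $Z\in(0,1)$ be the common value of the $Z_j$.

With probability $Z$, apply the filter $w$ and set all rewards to one. Otherwise, apply $1-w$, which is also in $\mathcal W$, and set all rewards to zero. Under policy $j$, the outcomes $(a,1)$ and $(a,0)$ have probabilities $p^{(j)}(a\mid x)w_a$ and $p^{(j)}(a\mid x)(1-w_a)$. This is the distribution of a clean log with Bernoulli$(w_a)$ rewards.

A policy that maximizes $w_a$ earns $\max_aw_a>Z$ in the clean model, but only $Z$ in the filtered one. In all other contexts, let both models be clean with zero rewards.

### D.7 Proof of Proposition 7

Fix $(x,u)$. Let $\theta\triangleq|\mathcal B|/K$ and $v\triangleq\sum_{a\notin\mathcal B}\pi(a\mid x)r(x,u,a)\in[0,1]$. Averaging over the two policies,
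$$\mathbb E[X\mid x,u]=\frac v{\alpha_2-\alpha_1}\Big(\frac{\alpha_2}{Z_2}-\frac{\alpha_1}{Z_1}\Big)-\frac C2\,\mathbb 1\{g(x)\notin\mathcal B\}\Big(\frac1{Z_2}-\frac1{Z_1}\Big).$$
If $g(x)\in\mathcal B$, then $Z_j=\alpha_j(1-\theta)$, and the right side is zero. Otherwise, $Z_j=1-\alpha_j\theta$, and the right side equals
$$\frac{v-(\alpha_1+\alpha_2)\theta}{Z_1Z_2}\le v.$$
The inequality holds because $vZ_1Z_2\ge v(1-(\alpha_1+\alpha_2)\theta)\ge v-(\alpha_1+\alpha_2)\theta$, and it is an equality when $\mathcal B=\emptyset$. The same calculation applies to $Y$, so $(X,Y)$ is a certificate. Adding the two bounds gives $\mathbb E[X+Y\mid x,u]\le1-\pi(\mathcal B\mid x)$.

The bound on $|X_i|$ and $|Y_i|$ holds because $|c_j|\le C$ and the greedy action has nominal propensity at least $1/2$. For the uniform target, $\pi_{\mathrm U}(a_i\mid x_i)/p_i\le1/\alpha_{j_i}$, so
$$|X_i+Y_i|\le\frac2{\alpha_2-\alpha_1}+4C\le\frac{10}{\alpha_2-\alpha_1}.$$
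The mean of $X_i+Y_i$ is one on clean logs, and at most $1-\epsilon$ when $\mathbb E|\mathcal B|/K\ge\epsilon$. Hoeffding's inequality, applied with deviation $\epsilon/2$, gives both error rates.
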